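# Drift or Martingales? A Short Proof of the Convergence Theorem for Misspecified Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Chen (2025), which characterizes the limit beliefs of a society that pools misspecified posteriors. Beliefs can converge only to a point mass on a minimizer of the weighted $p$-entropy, and every strict minimizer is the limit with positive probability. I derive both statements from the strong law of large numbers. The proof needs no martingales, treats all orders $p$ at once, and does not require the aggregation rule to be continuous. It also gives the exact rate of convergence.

**JEL Classification:** D81, D83

**Keywords:** Social learning, model misspecification, weighted $p$-entropy, law of large numbers

> "Simplify, simplify."
>
> —Henry David Thoreau, *Walden*

## 1 Introduction

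People who misread their own evidence pass their mistakes on when they share opinions. Where can the beliefs of such a group settle? Chen (2025) studies this question in a society that alternates between pooling beliefs and updating on private signals. Close to certainty, the pooling rule behaves like a weighted power mean of order $p$. His Theorem 1 shows that the possible limits are determined by a divergence called the *weighted $p$-entropy*, and his results on group irrationality rest on that theorem.

The longer half of the original proof shows that a strict minimizer attracts beliefs. It finds a suitable fractional moment, constructs stopped supermartingales, bounds their exit probabilities, applies the martingale convergence theorem, and then identifies the limit.

I replace all of these steps with one induction. When society is nearly sure of a state, the log weight of each rival state moves almost like a random walk whose drift is the weighted $p$-entropy. If every drift is negative, the exponentials of these walks tend to zero and are therefore bounded. A society that starts close enough to certainty then stays where the approximation is valid, and the same exponentials force it to converge. The following special case of Chen's opening example shows the random walk.

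**Example 1** (Drift Near Certainty)**.** The states are $G$ and $B$, and $G$ is true. Two individuals receive independent binary signals, each correct with probability $2/3$. Both believe that the odds of a correct signal are $a>1$, and the social belief is the average of their posteriors. When society is almost sure of $G$, one period multiplies the weight on $B$ by approximately
$$
\frac1a,\qquad \frac{a+1/a}{2},\qquad a,
$$
with probabilities $4/9$, $4/9$ and $1/9$. The log weight on $B$ therefore has drift
$$
\frac49\log\frac{a+1/a}{2}-\frac13\log a .
$$
Near certainty of $B$, the drift of the log weight on $G$ is the same expression with a plus sign, which is positive. Under correct specification ($a=2$) the first drift is negative, so $G$ attracts beliefs. For $a\ge16$ both drifts are positive, so beliefs almost surely never settle.

### 1.1 Related Literature

**Misspecified Social Learning.** The model, the divergence and the theorem are due to Chen (2025), whose proof is the only earlier one I know. I keep two of its ingredients and prove them again: the local approximation (his Lemma 3) and the use of the strong law to exclude non-minimizers (his Lemma 4). His supermartingale construction, which I do not need, is related to the method of Frick et al. (2023).

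**Stochastic Stability.** The idea of using the strong law to trap a process below a random linear system is not mine. Ellison and Fudenberg (1995) use it for a one-dimensional learning process, and theirs is the closest precedent for Appendix A.2.2. Smith and Sørensen (2000) and Bohren and Hauser (2021) develop related stability criteria for sequential learning. Expected log growth rates play the same role in population biology; see Benaïm and Schreiber (2019). The contribution here is to show that this idea, applied to the total weight on the rival states and combined with a one-step argument against non-degenerate limits, proves Chen's entire theorem. No result from these papers is invoked.

**Non-Bayesian Social Learning.** Under correct specification, Molavi et al. (2018) and Oukaci et al. (2026) prove correct learning for classes of rules that include power means with $p\in[-1,1]$. Kayaalp et al. (2022) obtain exact learning rates under arithmetic and geometric pooling, in the first case by a pathwise comparison with a linear recursion. For a society with a single pooled belief, Corollary 1(i) extends those rates to every order and to misspecified models.

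Section 2 describes the model, and Section 3 expresses the divergence as a drift. Section 4 states the theorem and compares the two proofs. Section 5 concludes. The complete proof is in Appendix A.

## 2 Model Setup

The model is that of Chen (2025). There is a finite set $\Theta$ of at least two states, and $\theta^*$ is the true one. Each individual $i\in N=\{1,\dots,n\}$ starts from a prior $\mu_{i,0}$ with full support. Write $\mu_t=(\mu_{1,t},\dots,\mu_{n,t})$ for the belief profile at the end of period $t$, and $\delta_\theta$ for the point mass on $\theta$.

### 2.1 Social Learning Stage

Period $t\ge1$ begins with the formation of a social belief
$$
v_t=F(\mu_{t-1}),\qquad F:\Delta(\Theta)^n\to\Delta(\Theta).
$$
Fix an order $p\in\mathbb R$ and positive weights $w_1,\dots,w_n$ that sum to one. For $x\in(0,\infty)^n$, let
$$
M(x)=\Big(\sum_i w_ix_i^p\Big)^{1/p}\quad\text{if }p\neq0,\qquad M(x)=\prod_i x_i^{w_i}\quad\text{if }p=0.
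$$
For every $p$, the function $M$ is positive, continuous and homogeneous of degree one.

**Assumption 1** (Power-Mean Tail)**.** *For any two states $\theta'\ne\theta$,*
$$
\frac{F(\mu_1,\dots,\mu_n)(\theta')}{M\big(\mu_1(\theta'),\dots,\mu_n(\theta')\big)}\to1\qquad\text{as }\min_i\mu_i(\theta)\to1 .
$$

### 2.2 Private Learning Stage

A signal profile $s_t=(s_{1,t},\dots,s_{n,t})$ is then drawn from the finite set $S=S_1\times\dots\times S_n$. The profiles are i.i.d. over time with a full-support distribution $l(\cdot|\theta^*)$, and their coordinates may be correlated. The symbols $\mathbb P$ and $\mathbb E$ refer to this true process.

Individual $i$ believes that her signal has distribution $\hat l_i(\cdot|\theta)$ in state $\theta$, and these distributions differ across states. Her posterior is
$$
\mu_{i,t}(\theta)=\frac{v_t(\theta)\,\hat l_i(s_{i,t}|\theta)}{\sum_{\tilde\theta}v_t(\tilde\theta)\,\hat l_i(s_{i,t}|\tilde\theta)} . \tag{1}
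$$

**Assumption 2** (Irreducibility)**.** *For all $\delta,\varepsilon\in(0,1)$ there is a finite $T$ with the following property. At any date $t$ and for any state $\theta$, if $v_t(\theta)\ge\delta$, then some realization of the signals from date $t$ onward gives $v_{t+T}(\theta)>1-\varepsilon$.*

### 2.3 Discussion of Assumptions

**Positivity.** Perceived likelihoods and the social beliefs $v_t$ are understood to be strictly positive. Both conventions are implicit in Chen (2025), who divides by these quantities and takes their logarithms. The first makes the divergence well defined. Appendix B shows that the theorem is false if the second is simply dropped, and records what remains true.

**Continuity.** The original proof appeals to continuity of $F$ in its Lemma 2, although neither assumption imposes it. I do not assume continuity.

## 3 The Weighted $p$-Entropy

For $\theta'\neq\theta$, pool the perceived likelihood ratios of period $t$ and take the logarithm:
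$$
X_t(\theta',\theta)=\log M\left(\frac{\hat l_1(s_{1,t}|\theta')}{\hat l_1(s_{1,t}|\theta)},\dots,\frac{\hat l_n(s_{n,t}|\theta')}{\hat l_n(s_{n,t}|\theta)}\right).
$$

**Definition 1** (Weighted $p$-Entropy)**.** Let $\mathcal D_p^w(\theta',\theta)=\mathbb E\,X_1(\theta',\theta)$. The sets of *minimizers* and *strict minimizers* are
$$
\Theta_p^w=\{\theta:\mathcal D_p^w(\theta',\theta)\le0\text{ for all }\theta'\ne\theta\},\qquad
\hat\Theta_p^w=\{\theta:\mathcal D_p^w(\theta',\theta)<0\text{ for all }\theta'\ne\theta\}.
$$

This agrees with Chen's Definition 3 when $p\ne0$ and with his Definition 4 when $p=0$.

Define the random walks $W_t=X_1+\dots+X_t$, with $W_0=0$. They depend on the signals alone, and their increments are i.i.d. and bounded. The strong law of large numbers says that averages of such variables converge almost surely to their mean. Hence, with probability one,
$$
\frac1t\,W_t(\theta',\theta)\to\mathcal D_p^w(\theta',\theta)\qquad\text{for all pairs }\theta'\ne\theta. \tag{2}
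$$
This is the only limit theorem used in the paper.

## 4 Characterization of Asymptotic Beliefs

**Theorem 1** (Characterization of Convergence; Chen, 2025)**.** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely, if $\mu_t$ converges, then there is a state $\theta\in\Theta_p^w$ such that $\mu_{i,t}\to\delta_\theta$ for all $i$.*

*(ii) Every $\theta\in\hat\Theta_p^w$ satisfies $\mathbb P(\mu_{i,t}\to\delta_\theta\text{ for all }i)>0$.*

The proof gives two further facts. The second is Chen's Lemma 6, which he uses again for his almost-sure convergence results.

**Corollary 1** (Rate and Local Attraction)**.** *Let Assumption 1 hold.*

*(i) Almost surely, if all beliefs converge to $\delta_\theta$, then $\frac1t\log\mu_{i,t}(\theta')\to\mathcal D_p^w(\theta',\theta)$ for all $i$ and all $\theta'\ne\theta$.*

*(ii) For every $\theta\in\hat\Theta_p^w$ and $\gamma>0$ there is an $\varepsilon>0$ such that, given any history $(s_1,\dots,s_{t-1})$ with $v_t(\theta)>1-\varepsilon$, all beliefs converge to $\delta_\theta$ with probability greater than $1-\gamma$.*

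### 4.1 Proof Sketch of Theorem 1

**Local Approximation.** Near $\delta_\theta$, the one-period change in $\log v_t(\theta')$ is $X_t(\theta',\theta)$, up to an arbitrarily small error $\eta$.

**Necessity.** Whatever $F$ does, it acts before the next signal is drawn. That signal has a fixed chance of moving the log odds between two given states by at least a fixed amount, so a limit cannot put weight on both. If the limit is $\delta_\theta$, then $\frac1t\log v_t(\theta')$ tends to $\mathcal D_p^w(\theta',\theta)$. This number is at most zero because probabilities are at most one.

**Sufficiency.** For a strict minimizer and small $\eta$, the sum $\sum_{\theta'\ne\theta}e^{W_k(\theta',\theta)+\eta k}$ tends to zero. With positive probability it also never exceeds some constant $K$. Start $K$ times closer to $\delta_\theta$ than the approximation requires. By induction, the approximation then stays valid forever, and the weight outside $\theta$ is at most a multiple of this sum.

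*Remark 1* (Relation to the Original Proof). After the shared local approximation, the two proofs compare as follows.

| Step | Chen (2025) | This paper |
|---|---|---|
| Limits are point masses | Continuity of $F$ | One-step bound, valid for any $F$ |
| Limits are minimizers | Strong law | Strong law |
| Staying near a strict minimizer | Fractional-moment lemma, stopped supermartingales, Markov's inequality, union bound | The same strong law and one induction |
| Converging to it | Martingale convergence, then irreducibility again | Already given by the induction |
| Orders $p\le0$ | Left to symmetric reasoning | No separate case |

The supermartingales do give an explicit power bound on the probability of leaving a neighborhood, which my argument does not. Theorem 1 does not need that bound.

*Remark 2* (Other Means). The proof uses only the positivity, continuity and homogeneity of $M$. It therefore applies unchanged when $M$ is the maximum, the minimum, a median or a trimmed mean.

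## 5 Conclusion

The weighted $p$-entropy is the drift of a random walk that is determined by the signals alone. Comparing log beliefs with this walk, one signal path at a time, proves both directions of Chen's theorem. The comparison also gives meaning to the size of the divergence: it is the exponential rate at which society discards a rival state.

## Bibliography

Benaïm, Michel and Sebastian J. Schreiber (2019) "Persistence and extinction for stochastic ecological models with internal and external variables," *Journal of Mathematical Biology*, 79, 393–431.

Bohren, J. Aislinn and Daniel N. Hauser (2021) "Learning with heterogeneous misspecified models: Characterization and robustness," *Econometrica*, 89 (6), 3025–3077.

Chen, Jaden Yang (2025) "The wisdom of crowds or group irrationality? Non-Bayesian social learning with misspecification," working paper, version of December 21.

Ellison, Glenn and Drew Fudenberg (1995) "Word-of-mouth communication and social learning," *The Quarterly Journal of Economics*, 110 (1), 93–125.

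Frick, Mira, Ryota Iijima, and Yuhta Ishii (2023) "Belief convergence under misspecified learning: A martingale approach," *The Review of Economic Studies*, 90 (2), 781–814.

Kayaalp, Mert, Yunus İnan, Emre Telatar, and Ali H. Sayed (2022) "On the arithmetic and geometric fusion of beliefs for distributed inference," *arXiv preprint arXiv:2204.13741*.

Molavi, Pooya, Alireza Tahbaz-Salehi, and Ali Jadbabaie (2018) "A theory of non-Bayesian social learning," *Econometrica*, 86 (2), 445–490.

Oukaci, Sammy, Pol Rodríguez Farrés, and Jesus Cerquides (2026) "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," *arXiv preprint arXiv:2610.13611*.

Smith, Lones and Peter Sørensen (2000) "Pathological outcomes of observational learning," *Econometrica*, 68 (2), 371–398.

## A Proofs

### A.1 Auxiliary Results

All perceived likelihoods lie in $[c,1]$ for some $c>0$, so (1) gives
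$$
c\,v_t(\theta)\le\mu_{i,t}(\theta)\le v_t(\theta)/c\qquad\text{for all }i,t,\theta. \tag{3}
$$
Thus, if one of $v_t,\mu_{1,t},\dots,\mu_{n,t}$ converges to a point mass, all of them converge to it.

**Lemma 1** (Local Approximation)**.** *For every state $\theta$ and every $\eta>0$ there is an $r\in(0,1)$ such that, on every signal path and at every date with $1-v_t(\theta)<r$,*
$$
\big|\log v_{t+1}(\theta')-\log v_t(\theta')-X_t(\theta',\theta)\big|\le\eta\qquad\text{for all }\theta'\ne\theta .
$$

*Proof.* Fix $s\in S$ and $\theta'\ne\theta$. Let $\mu_i$ be the posterior (1) formed from a full-support belief $v$ and the signal $s_i$. As $v(\theta)\to1$, the denominator in (1) tends to $\hat l_i(s_i|\theta)$, and $\mu_i(\theta)\to1$. Therefore
$$
\frac{F(\mu_1,\dots,\mu_n)(\theta')}{v(\theta')}
=(1+o(1))\,M\left(\Big(\frac{\mu_i(\theta')}{v(\theta')}\Big)_{i\in N}\right)
\to M\left(\Big(\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)}\Big)_{i\in N}\right).
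$$
The equality uses Assumption 1 and homogeneity of $M$, and the limit uses continuity of $M$. Now take logarithms. One $r$ serves for all of the finitely many pairs $(s,\theta')$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Proof of the "Only If" Direction

**Step 1: The limit is a point mass.** Fix $\theta'\ne\theta$ and consider individual 1's log odds
$$
R_t=\log\frac{\mu_{1,t}(\theta')}{\mu_{1,t}(\theta)}=\log\frac{v_t(\theta')}{v_t(\theta)}+\log\frac{\hat l_1(s_{1,t}|\theta')}{\hat l_1(s_{1,t}|\theta)} .
$$
Distinct probability vectors are not proportional, so the last term has two possible values at some distance $2d>0$. The signals before date $t$ determine both $v_t$ and $R_{t-1}$. Given those signals, at least one of the two values produces a *jump*, meaning $|R_t-R_{t-1}|\ge d$. A jump thus has conditional probability at least $q=\min_s l(s|\theta^*)>0$.

It follows that any $k$ given consecutive dates pass without a jump with probability at most $(1-q)^k$. Letting $k\to\infty$ shows that, almost surely, there is a jump after every date, so $R_t$ has no finite limit.

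This holds for all pairs of states at once. Almost surely, then, a limit of $\mu_{1,t}$ cannot put positive weight on two states, and so it is some $\delta_\theta$. By (3), $v_t$ and every $\mu_{i,t}$ have the same limit.

**Step 2: The state is a minimizer.** Take a path on which (2) holds and $v_t\to\delta_\theta$, and let $\theta'\ne\theta$. By Lemma 1,
$$
\log v_{t+1}(\theta')-\log v_t(\theta')-X_t(\theta',\theta)\to0 .
$$
Averaging over dates and using (2) gives
$$
\frac1t\log v_t(\theta')\to\mathcal D_p^w(\theta',\theta). \tag{4}
$$
The left side is never positive, so $\mathcal D_p^w(\theta',\theta)\le0$. Hence $\theta\in\Theta_p^w$, which proves part (i). ∎

#### A.2.2 Proof of the "If" Direction

Let $\theta\in\hat\Theta_p^w$. Choose $\eta>0$ with $\mathcal D_p^w(\theta',\theta)+\eta<0$ for all $\theta'\ne\theta$, and take $r$ from Lemma 1. By (2),
$$
Z_k=\sum_{\theta'\ne\theta}e^{W_k(\theta',\theta)+\eta k}\to0\qquad\text{almost surely.}
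$$
A convergent sequence is bounded. So for some constant $K\ge1$, the set of signal sequences
$$
A_K=\{Z_k\to0\text{ and }Z_k\le K\text{ for all }k\ge0\}
$$
has positive probability. Assumption 2, applied with $t=1$, $\delta=v_1(\theta)$ and $\varepsilon=r/K$, provides a history $h=(s_1,\dots,s_T)$ after which $1-v_{T+1}(\theta)<r/K$.

Consider any path that consists of $h$ followed by a sequence $\sigma\in A_K$. Evaluate $W_k$ and $Z_k$ at $\sigma$, and write $u_k=v_{T+1+k}$ for the social belief after the first $k$ signals of $\sigma$. I claim that, for all $k\ge0$,
$$
u_k(\theta')<\frac rK\,e^{W_k(\theta',\theta)+\eta k}\qquad\text{for all }\theta'\ne\theta. \tag{5}
$$
The choice of $h$ gives (5) for $k=0$. If (5) holds for $k$, then summing over $\theta'\ne\theta$ gives
$$
1-u_k(\theta)<\frac rK\,Z_k\le r. \tag{6}
$$
Lemma 1 therefore applies, and it gives (5) for $k+1$.

So (6) holds for every $k$. Since $Z_k\to0$, we get $v_t\to\delta_\theta$, and by (3) every $\mu_{i,t}\to\delta_\theta$. Signals are i.i.d., so the paths considered have probability $\mathbb P(h)\,\mathbb P(A_K)>0$. This proves part (ii). ∎

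### A.3 Proof of Corollary 1

Part (i) follows from (3) and (4). For part (ii), the sets $A_K$ increase with $K$ to a set of probability one. Choose $K$ with $\mathbb P(A_K)>1-\gamma$, put $\varepsilon=r/K$, and run the induction of A.2.2 with the given history as $h$. Assumption 2 was used only to find $h$, so it is not needed here. ∎

## B The Role of Full Support

This appendix is not used in the proof. It concerns aggregation rules that can give a state weight exactly zero.

**Example 2** (Truncation)**.** Take Example 1 with $a=2$, so that $\Theta_p^w=\hat\Theta_p^w=\{G\}$. Give the two individuals different priors, and change $F$ at the single profile $\mu_0$ by setting $F(\mu_0)=\delta_B$.

A change at one interior profile does not affect Assumption 1. Assumption 2 also holds. Whenever both individuals see the same signal, their posteriors agree, so the exceptional profile is avoided and the social odds on the signaled state double. Yet $v_t=\mu_{i,t}=\delta_B$ for all $t\ge1$, and both parts of Theorem 1 fail.

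If zero weights are allowed, read Assumption 1 as saying also that, close to certainty, a state to which every individual gives weight zero receives social weight zero. Appendix A then still gives three conclusions.

- Almost surely, any limit is a common point mass $\delta_\theta$. In Step 1, also count a date as a jump when $R_t$ or $R_{t-1}$ is not a finite number.
- Almost surely, this limit satisfies $\mathcal D_p^w(\theta',\theta)\le0$ for every rival $\theta'$ whose weight is positive at all large dates. In Step 2, start the average at such a date.
- Theorem 1(ii) holds for every strict minimizer with $v_1(\theta)>0$. In A.2.2, take any $\delta\in(0,v_1(\theta))$. A rival with $u_k(\theta')=0$ has $u_{k+1}(\theta')=0$ when $r$ is small, so it continues to satisfy (5).
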